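\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\N}{\mathcal N}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{define}{Definition}
\newtheorem{assum}{Assumption}

\title{\Large\bf A uniformly accurate high-resolution ODE framework for first-order methods with variable parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a momentum method with step size $s$, Wang and Luo (arXiv:2603.07075) constructed an $O((\sqrt s)^r)$-resolution ordinary differential equation (ODE). When the iteration map is smooth, it follows the iterates with error $O(s^{(r+1)/2})$ on bounded time intervals. However, methods with momentum $k/(k+\alpha)$, such as Nesterov's accelerated gradient (NAG) and accelerated mirror descent, start next to a pole of that map. We show that the estimate is false for them: the error can remain of order $s$ however large $r$ is. We then prove that a Hessian-free ODE, given by the interpolating vector field of the method, has error $O(s^{(r+1)/2})$ from the first iterate on, for every $r$. For analytic objectives, a suitable order $r$ reduces the error to $O(e^{-\gamma/\sqrt s})$. For NAG with $\alpha>2$ and a nondegenerate limit point, in particular for strongly convex objectives, both bounds hold over the whole infinite trajectory. The order $s^{(r+1)/2}$ is exact, and the infinite-horizon bound fails for every $\alpha<2$.
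\end{abstract}

\section{Introduction}\label{sec:intro}

Differential equations are a standard tool for studying discrete-time algorithms (DTAs) in optimization. What an ODE can say about an algorithm depends on how closely, and for how long, its solution follows the iterates. A basic test case is Nesterov's accelerated gradient method \cite{Nes83,SBC} for minimizing $F:\R^d\to\R$:
\begin{equation}\label{eq:nag}\tag{NAG}
y_{k+1}=x_k-s\nabla F(x_k),\qquad x_{k+1}=y_{k+1}+\frac{k}{k+\alpha}(y_{k+1}-y_k),\qquad y_0=x_0.
\end{equation}
Here $s>0$ is the step size and $\alpha>0$. The classical choice $\alpha=3$ is called NAG-C.

\subsection{Low-resolution models}

Su, Boyd and Cand\`es \cite{SBC} identified the limit of \eqref{eq:nag}, on the time scale $t\approx k\sqrt s$, as
\begin{equation}\label{eq:avd}
x''+\frac{\alpha}{t}x'+\nabla F(x)=0,\qquad x(0)=x_0,\quad x'(0)=0.
\end{equation}
The pole at $t=0$ puts this equation outside the usual convergence theory of one-step methods. For NAG-C, Y.~Wang \cite[Lemma 6.7]{YWang} and Feng and Gao \cite[Theorem 2]{FG} bounded the error by $O(\sqrt s\log(1/s))$ at bounded times. Such poles are known to cause a loss of order. De Hoog and Weiss \cite{dHW} showed that explicit Runge--Kutta schemes for singular initial value problems have, in general, order at most two.

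\subsection{High-resolution models}

Shi et al.\ \cite{Shi} refined \eqref{eq:avd} by terms of size $\sqrt s$; see also \cite[Appendix B.5]{FXW} for a finite-horizon comparison of NAG with a model of this kind. Models of arbitrary order come from backward error analysis \cite{HLW}. Lu \cite{Lu} developed them for methods without momentum. For a fixed momentum parameter, Cattaneo and Shigida \cite{CS}, building on \cite{KS}, obtained piecewise ODEs of every order on bounded intervals.

Wang and Luo \cite{WL} reached accelerated methods by writing them as $X^+=\Phi(X,\sqrt s)$ with $\Phi(X,0)=X$. Their main result \cite[Theorem 3.1 and Remark 3.1]{WL} gives, for smooth $\Phi$, a unique ODE of degree $r$ in $\sqrt s$ with
\begin{equation}\label{eq:goal}
\nm{X(t_k)-X_k}\le C s^{(r+1)/2},\qquad t_k\le T.
\end{equation}
They also derive this ODE for methods with variable parameters, by adding $t$ to the state. In that case $\Phi$ has a pole at $t=0$, and the method starts at distance $O(\sqrt s)$ from it. The smoothness hypothesis behind \eqref{eq:goal} is then not available.

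\smallskip\noindent
\textit{{\bf Question 1}: can a method with variable parameters be followed to every order from its first iterate?}
\smallskip

The constant in \eqref{eq:goal} grows exponentially with $T$, and its dependence on $r$ is not controlled. For analytic maps close to the identity, exponential accuracy goes back to Neishtadt \cite{Nei}, but the first steps of \eqref{eq:nag} are not close to the identity. Large times are also delicate, because the damping in \eqref{eq:avd} tends to zero.

\smallskip\noindent
\textit{{\bf Question 2}: can the error be made exponentially small, and can the horizon $T$ be removed?}

\subsection{Main contributions}

We work with a class of \emph{self-starting templates} (Definition \ref{def:template}). It contains the smooth templates of \cite{WL}, as well as \eqref{eq:nag}, the heavy-ball (HB) method with the same momentum, and accelerated mirror descent (AMD). In place of a polynomial in $\sqrt s$, we use the vector field obtained by applying Newton's differentiation formula to $r+1$ steps of the method. For maps close to the identity this field is due to Gelfreich and Vieiro \cite{GV18,GV24}. Our contribution is its analysis at the pole and at infinity.
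\begin{itemize}
\item The bound \eqref{eq:goal} holds for every $r$ and all $k\ge1$ with $t_k\le T$ (Theorem \ref{thm:main}). This answers Question 1. The change of ODE is necessary, since the ODE of \cite{WL} violates \eqref{eq:goal} for NAG-C whenever $r\ge1$ (Proposition \ref{prop:fail}).
\item For analytic templates and $r\approx\gamma/\sqrt s$, the error is $O(e^{-\gamma/\sqrt s})$, again from the first iterate (Theorem \ref{thm:exp}).
\item For \eqref{eq:nag} with $\alpha>2$ and a nondegenerate limit point, and for $r\ge1$,
\[
\nm{X(t_k)-X_k}\le Cs^{(r+1)/2}(1+t_k)^{1-\alpha/2}\qquad\text{for all }k\ge1.
\]
The exponential bound extends in the same way (Theorem \ref{thm:global}), which answers Question 2. Both exponents above are exact, and the bound $O(s^{(r+1)/2})$ cannot hold for all $k$ when $\alpha<2$ (Proposition \ref{prop:sharp}).
\end{itemize}
The key observation is that the coefficient of $(\sqrt s)^j$ in the $k$-th iterate is a polynomial in $k$ of degree at most $j$. Newton's formula differentiates such polynomials exactly, so the singular error terms cancel along the orbit.

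\subsection{Notations and organization}

Smooth means $C^\infty$ and analytic means real analytic. The norm $\nm{\cdot}$ is Euclidean. We write $\Delta y_j=y_{j+1}-y_j$ and $(a)_j=a(a+1)\cdots(a+j-1)$, and we use throughout the abbreviations
\[
\tau=\sqrt s,\qquad n=r+1,\qquad \varepsilon=\tau/t,\qquad \nu=t/\tau .
\]
Positive constants $C$ and $c$ may change from line to line. They never depend on $s$ or $k$.

Section \ref{sec:frame} recalls the framework of \cite{WL} and defines the templates. Section \ref{sec:main} proves the estimate of every order, Section \ref{sec:exp} treats analytic templates, and Section \ref{sec:global} removes the horizon for NAG. The lower bounds are in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

\section{The $O((\sqrt s)^r)$-Resolution Framework}\label{sec:frame}

\subsection{The power series ODE}

We use the following form of \cite[Theorem 1]{Lu} and \cite[Theorem 3.1]{WL}.

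\begin{thm}[\cite{Lu,WL}]\label{thm:WL}
Let $\Phi(Z,\tau)$ be smooth with $\Phi(Z,0)=Z$. There are unique smooth vector fields $\Gamma_0=\partial_\tau\Phi(\cdot,0),\Gamma_1,\Gamma_2,\dots$ such that, for every $r$, the time-$\tau$ flow of
\begin{equation}\label{eq:series}
Z'=\Gamma_0(Z)+\tau\Gamma_1(Z)+\cdots+\tau^r\Gamma_r(Z)
\end{equation}
equals $\Phi(Z,\tau)+O(\tau^{r+2})$, locally uniformly in $Z$.
\end{thm}

We call \eqref{eq:series} the \emph{power series ODE}. For a map $\Phi(X,t,\tau)$ that depends on time, the theorem is applied to $Z=(X,t)$ with $t^+=t+\tau$ on the set $t>0$. We then write $\Gamma_j(X,t)$ for the $X$-component of $\Gamma_j$.

\subsection{Application to DTAs with variable parameters}\label{sec:templates}

\begin{define}\label{def:template}
Let $\alpha>0$ and $X=(x,v)\in\R^d\times\R^m$, where $m\ge0$. Define $\Phi(X,t,\tau)=(x^+,v^+)$ by
\begin{equation}\label{eq:template}
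\left\{
\begin{aligned}
v^+&=\beta\,[v+\tau P(X,t,\tau)]+\tau R(X,t,\tau),\qquad \beta=1-\alpha\tau/t,\\
x^+&=x+\tau Q(X,v^+,t,\tau).
\end{aligned}
\right.
\end{equation}
Here $P,Q,R$ are smooth for $\tau$ near $0$ and all values of their other arguments, including $t=0$. We call $\Phi$ a self-starting template if $\Phi(x,v,\alpha\tau,\tau)$ does not depend on $v$. It is analytic if $P,Q,R$ are analytic. Its iterates are
\[
X_{k+1}=\Phi(X_k,t_k,\tau),\qquad t_k=(k+\alpha)\tau,\qquad X_0=(x_0,0).
\]
\end{define}

At time $t_k$ the momentum is $\beta_k=k/(k+\alpha)$. The self-starting condition says that the first step uses no momentum. The value of $v_0$ is thus only a convention, and comparisons with an ODE begin at $k=1$. We fix $x_0$, and constants may depend on it.

\paragraph{Smooth templates.} Every smooth $\Phi(X,\tau)$ with $\Phi(X,0)=X$ is included, with $m=0$ and $Q=(\Phi-X)/\tau$.

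\paragraph{NAG and HB.} With $v_k=(x_k-y_k)/\tau$, the method \eqref{eq:nag} becomes
\begin{equation}\label{eq:nag-template}
v^+=\beta\,[v-\tau\nabla F(x)],\qquad x^+=x+\tau v^+-\tau^2\nabla F(x).
\end{equation}
This is self-starting because $\beta_0=0$. (In \cite[Section 3.4]{WL} the velocity is further divided by $\beta_k$. This produces a factor $\beta_k/\beta_{k+1}$ that the template printed there omits, so we use the exact form \eqref{eq:nag-template}.) HB corresponds to $P=0$, $R=-\nabla F(x)$ and $Q=v^+$.

\paragraph{AMD.} Let $\varphi^*$ be the conjugate of the prox-function. The template of \cite[Section 3.4]{WL} for the method of \cite{Nes05} is
\begin{equation}\label{eq:amd}
z^+=z-\tau(t/2-\tau)\nabla F(x),\qquad x^+=\beta\,[x-\tau^2\nabla F(x)]+(1-\beta)\nabla\varphi^*(z^+),
\end{equation}
with $\beta=1-2\tau/t$. It starts at $t=3\tau$ with $x=\nabla\varphi^*(z)$. In the variables $(z,v)$, where $v=x-\nabla\varphi^*(z)$, it has the form \eqref{eq:template} with $\alpha=2$, $R=0$ and
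\[
Q=-(t/2-\tau)\nabla F(x),\qquad P=\frac{\nabla\varphi^*(z)-\nabla\varphi^*(z+\tau Q)}{\tau}-\tau\nabla F(x).
\]
At $t=2\tau$ it maps $(z,v)$ to $(z,0)$. So it is self-starting, and $X_1$ is the starting point of AMD.

\medskip
Let $\Pi(x,v)=(0,v)$. We can write \eqref{eq:template} as
\begin{equation}\label{eq:split}
\Phi(X,t,\tau)=(I-\alpha\varepsilon\Pi)X+\tau\Psi(X,t,\tau,\varepsilon),
\end{equation}
where $\Psi$ is smooth in its four arguments. For $t\ge\alpha\tau$ we have $\nm{I-\alpha\varepsilon\Pi}\le1$. Hence, for such $t$ and for $X,Y,t$ in bounded sets,
\begin{equation}\label{eq:stab}
\nm{\Phi(X,t,\tau)-\Phi(Y,t,\tau)}\le(1+C\tau)\nm{X-Y}.
\end{equation}

\section{A Uniformly Accurate Framework for Accelerated Methods}\label{sec:main}

\subsection{The high-resolution ODE}

\begin{define}\label{def:ode}
Given $(X,t,\tau)$, let $\Phi^0=X$ and $\Phi^{j+1}=\Phi(\Phi^j,t+j\tau,\tau)$. The interpolating ODE of resolution $r$ is
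\begin{equation}\label{eq:ode}
X'=\N_r(X,t,\tau):=\frac1\tau\sum_{i=1}^{r+1}\frac{(-1)^{i-1}}{i}\Delta^i\Phi^0,\qquad X(t_1)=X_1,
\end{equation}
where $\Delta^i\Phi^0=\sum_{j=0}^i(-1)^{i-j}\binom ij\Phi^j$.
\end{define}

This is the field of \cite[Eq.~(2)]{GV24} for the map $(X,t)\mapsto(\Phi,t+\tau)$. For example,
\[
\N_1=\frac{4\Phi^1-\Phi^2-3X}{2\sqrt s}.
\]
For NAG, HB and AMD, the field $\N_r$ involves $r+1$ gradients and no higher derivative of $F$.

Let $\phi_r(X,t,\tau)$ be the value at time $t+\tau$ of the solution of $X'=\N_r$ that passes through $X$ at time $t$. The one-step defect is
\[
D_r(X,t,\tau):=\phi_r(X,t,\tau)-\Phi(X,t,\tau).
\]
The first lemma is essentially known (cf.\ \cite{GV18,GV24}). It shows that away from the pole, \eqref{eq:ode} and \eqref{eq:series} differ only in terms beyond their resolution.

\begin{lem}\label{lem:cons}
Let $\bar X$ be the solution of $\bar X'=\Gamma_0(\bar X,\cdot)$ with $\bar X(t)=X$, and put $c_n=(-1)^{n+1}/(n+1)$. As $\tau\to0$, locally uniformly in $X$ and $t>0$,
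\[
\N_r=\sum_{j=0}^r\tau^j\Gamma_j+O(\tau^{n}),\qquad D_r=c_n\tau^{n+1}\bar X^{(n+1)}(t)+O(\tau^{n+2}).
\]
\end{lem}
\begin{proof}
Let $Y$ solve \eqref{eq:series} with $r+1$ in place of $r$ and $Y(t)=X$. Then $\Phi^j=Y(t+j\tau)+O(\tau^{n+2})$ for $j\le n$. Each derivative of $Y$ is bounded and differs from that of $\bar X$ by $O(\tau)$. Newton's differentiation formula therefore gives
\[
\N_r(X,t,\tau)=Y'(t)+c_n\tau^n\bar X^{(n+1)}(t)+O(\tau^{n+1}).
\]
This proves the first claim. Integrating the difference of the two vector fields over one step proves the second.
\end{proof}

To reach the pole we substitute $\tau=t\varepsilon$ and regard $(t,\varepsilon)$ as independent variables in
\[
\Omega=\{(t,\varepsilon):\ 0\le t\le T,\ \ 0\le\varepsilon\le1/\alpha,\ \ t\varepsilon\le\tau_0\}.
\]

\begin{lem}\label{lem:stab}
Fix $r$, $T$ and a closed ball for $X$. If $\tau_0$ is small, then
\begin{equation}\label{eq:field}
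\N_r=-\frac{\Lambda_r(\nu)}{\tau}\Pi X+G_r(X,t,\varepsilon),\qquad \Lambda_r(\nu):=\sum_{i=1}^n\frac{(\alpha)_i}{i\,(\nu)_i}\ge0,
\end{equation}
and both $G_r$ and $D_r$ are smooth functions of $X$ and $(t,\varepsilon)\in\Omega$. Moreover,
\begin{equation}\label{eq:onesided}
\dual{\N_r(X,t,\tau)-\N_r(Y,t,\tau),X-Y}\le C\nm{X-Y}^2,
\end{equation}
and $\phi_r$ satisfies \eqref{eq:stab} in place of $\Phi$.
\end{lem}
\begin{proof}
Since $\tau/(t+j\tau)=\varepsilon/(1+j\varepsilon)$, induction from \eqref{eq:split} gives
\[
\Phi^j=(I-\Pi)X+w_j\Pi X+\tau\Psi_j(X,t,\varepsilon),\qquad w_j=\frac{(\nu-\alpha)_j}{(\nu)_j},
\]
with smooth $\Psi_j$. The Chu--Vandermonde identity reads $\Delta^iw_0=(-1)^i(\alpha)_i/(\nu)_i$. This yields \eqref{eq:field}, and \eqref{eq:onesided} follows from $\Lambda_r\ge0$.

Write the time within a step as $t+\sigma\tau$ with $0\le\sigma\le1$. The ODE becomes
\[
\frac{{\rm d}Y}{{\rm d}\sigma}=-\Lambda_r(\varepsilon^{-1}+\sigma)\Pi Y+t\varepsilon\, G_r\Big(Y,\,t(1+\sigma\varepsilon),\,\frac{\varepsilon}{1+\sigma\varepsilon}\Big).
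\]
The right-hand side is smooth in $(t,\varepsilon)\in\Omega$, and $\nm Y$ grows by at most $C\tau$ on $[0,1]$. So the solution exists for small $\tau_0$ and depends smoothly on $(X,t,\varepsilon)$. The last claim follows from \eqref{eq:onesided} on a larger ball.
\end{proof}

\subsection{Analysis of the first iterates}

The next lemma is a discrete version of the Frobenius method at a regular singular point.

\begin{lem}\label{lem:poly}
For a self-starting template there are vector polynomials $p_j$ with $p_0=X_0$ and $\deg p_j\le j$ such that, for every $n$, the polynomial
\begin{equation}\label{eq:U}
U(t)=U(t,\tau):=\sum_{j=0}^n\tau^jp_j(t/\tau)
\end{equation}
and its residual $S:=\Phi(U(t),t,\tau)-U(t+\tau)$ have the following properties.
\begin{enumerate}
\item[(i)] If $t=\nu\tau$ with $\nu\ge\alpha$ fixed, then $S=O(\tau^{n+1})$ as $\tau\to0$.
\item[(ii)] $\Phi(U(t_0),t_0,\tau)=X_1$.
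\item[(iii)] For $k\ge1$, the $j$-th Taylor coefficient of $X_k$ at $\tau=0$ is $p_j(k+\alpha)$.
\end{enumerate}
\end{lem}
\begin{proof}
We look for a formal series $\hat X(\nu)=(\hat x(\nu),\hat v(\nu))=\sum_j\tau^jp_j(\nu)$ with $\hat x(\alpha)=x_0$ and $\hat X(\nu+1)=\Phi(\hat X(\nu),\nu\tau,\tau)$. The last equation means
\begin{align*}
\nu\,[\hat v(\nu+1)-\hat v(\nu)]+\alpha\hat v(\nu)&=\tau\,[(\nu-\alpha)P+\nu R](\hat X(\nu),\nu\tau,\tau),\\
\hat x(\nu+1)-\hat x(\nu)&=\tau\,Q(\hat X(\nu),\hat v(\nu+1),\nu\tau,\tau).
\end{align*}
Both equations hold at order zero with $p_0=(x_0,0)$.

The series $\sum_j\tau^jq_j(\nu)$ with $\deg q_j\le j$ form an algebra. It contains $\tau$ and $\nu\tau$, and it is invariant under $\nu\mapsto\nu+1$. Suppose that $p_0,\dots,p_{j-1}$ have been found. They determine the coefficients of $\tau^j$ on the two right-hand sides, which are then polynomials of degree at most $j$ and $j-1$, respectively.

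The operator on the left of the first equation sends $\nu^i$ to $(i+\alpha)\nu^i$ plus terms of lower degree. It is therefore invertible on polynomials of degree at most $j$, and this gives the $v$-component of $p_j$. Summing the second equation gives an $x$-component of degree at most $j$ that vanishes at $\nu=\alpha$. This constructs $\hat X$ and proves (i).

The $x$-component of $U(t_0)$ is $x_0$, so (ii) is the self-starting condition. By (i), (ii) and induction on $k$, we have $X_k=U(t_k)+O(\tau^{n+1})$ for each fixed $k\ge1$. This is (iii).
\end{proof}

\subsection{The error bound of every order}

\begin{thm}\label{thm:main}
Let $\Phi$ be a self-starting template, and let $r\ge0$ and $T,B>0$. There are $C,s_0>0$ with the following property. If $s\le s_0$ and $\nm{X_k}\le B$ whenever $t_k\le T$, then for every $k\ge1$ with $t_k\le T$ the solution of \eqref{eq:ode} exists up to time $t_k$, and we have
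\begin{itemize}
\item the local error bound $\nm{D_r(X_k,t_k,\sqrt s)}\le Cs^{(r+2)/2}$,
\item the accumulated error bound $\nm{X(t_k)-X_k}\le Cs^{(r+1)/2}$.
\end{itemize}
\end{thm}
\begin{proof}
We use an elementary fact twice. Let $f$ be smooth on $\Omega$, and let $a,b$ be positive integers. Suppose that $f=O(t^a)$ for each fixed $\varepsilon>0$ and $f=O(\varepsilon^b)$ for each fixed $t>0$. Then $\partial_t^if(0,\cdot)=0$ for $i<a$ and $\partial_\varepsilon^jf(\cdot,0)=0$ for $j<b$. Taylor's formula in each variable on the rectangle $[0,t]\times[0,\varepsilon]\subset\Omega$ gives
\begin{equation}\label{eq:corner}
\nm{f(t,\varepsilon)}\le t^a\varepsilon^b\max_\Omega\nm{\partial_t^a\partial_\varepsilon^bf}.
\end{equation}

\emph{Step 1: the iterates are close to $U$.} Since $U$ is a polynomial in $(t,\tau)$, the residual $S$ is smooth on $\Omega$. It vanishes at $\varepsilon=0$, and it is $O(t^{n+1})$ for fixed $\varepsilon>0$ by Lemma \ref{lem:poly}(i). Thus
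\begin{equation}\label{eq:S}
\nm S\le C\varepsilon t^{n+1}=C\tau t^n.
\end{equation}
With Lemma \ref{lem:poly}(ii) and \eqref{eq:stab}, this implies
\begin{equation}\label{eq:XU}
\nm{X_k-U(t_k)}\le C\sum_{i=0}^{k-1}\tau t_i^n\le Ct_k^{n+1}.
\end{equation}

\emph{Step 2: the defect along $U$.} The function $f(t,\varepsilon)=D_r(U(t),t,t\varepsilon)$ is smooth on $\Omega$ by Lemma \ref{lem:stab}. It is $O(\varepsilon^{n+1})$ for fixed $t>0$ by Lemma \ref{lem:cons}.

Now fix $\varepsilon>0$ and let $t\to0$, so that $\tau$ and $t$ are comparable. For $t'\in[t,t+\tau]$ and $j\le n$, \eqref{eq:S} and \eqref{eq:stab} give
\[
\Phi^j(U(t'),t',\tau)=U(t'+j\tau)+O(\tau^{n+1}).
\]
Newton's formula is exact for $U$, whose degree in $t$ is at most $n$. Hence $\N_r(U(t'),t',\tau)=U'(t')+O(\tau^n)$. By \eqref{eq:onesided}, $\phi_r(U(t),t,\tau)=U(t+\tau)+O(\tau^{n+1})$, and so $f=O(t^{n+1})$. Now \eqref{eq:corner} gives
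\[
\nm{D_r(U(t),t,\tau)}\le Ct^{n+1}\varepsilon^{n+1}=C\tau^{n+1}\qquad\text{on all of }\Omega.
\]

\emph{Step 3: the defect along the iterates.} By Lemma \ref{lem:cons}, the derivatives $\partial_\varepsilon^jD_r$ with $j\le n$ vanish at $\varepsilon=0$ for every $X$. Therefore $\nm{\partial_XD_r}\le C\varepsilon^{n+1}$. Step 2 and \eqref{eq:XU} yield
\[
\nm{D_r(X_k,t_k,\tau)}\le C\tau^{n+1}+C(\tau/t_k)^{n+1}t_k^{n+1}\le C\tau^{n+1}.
\]
This is the local bound. For $E_k:=X(t_k)-X_k$, Lemma \ref{lem:stab} then gives
\[
\nm{E_{k+1}}\le(1+C\tau)\nm{E_k}+C\tau^{n+1}
\]
as long as $\nm{E_k}\le1$. Since $E_1=0$ and $k\tau\le T$, we obtain $\nm{E_k}\le C\tau^n$. For small $\tau$ this is less than $1$, so the induction continues up to time $T$.
\end{proof}

\begin{coro}\label{coro:methods}
Assume that $F$ and $\varphi^*$ are smooth with Lipschitz gradients. For NAG, HB and AMD as in Section \ref{sec:templates}, every $r\ge0$ and $T>0$, and all small $s$, the solution of \eqref{eq:ode} satisfies \eqref{eq:goal} from $k=1$ on.
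\end{coro}
\begin{proof}
For these methods $\nm\Psi\le C(1+\nm X)$ when $\alpha\tau\le t\le T$. By \eqref{eq:split}, $\nm{X_{k+1}}\le(1+C\tau)\nm{X_k}+C\tau$. So the iterates are bounded for $t_k\le T$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{rem}
The cancellation takes place only along the orbits that the method produces. Take $P=Q=R=0$ and $r=0$. Between $t_1$ and $t_2$, the template multiplies $v$ by $1/(\alpha+1)$ and the ODE multiplies it by $((\alpha+1)/(\alpha+2))^\alpha$. At a point with $v\ne0$ the defect is thus of order one.
\end{rem}

\section{Exponential Accuracy for Analytic Templates}\label{sec:exp}

In this section $\Phi$ is an analytic self-starting template, and the order grows as $s\to0$. Away from the pole we rely on the following consequence of \cite[Theorem 1]{GV24}, in which distances are taken in the maximum norm.

\begin{thm}[\cite{GV24}]\label{thm:GV}
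Let $f$ be holomorphic on the complex $\rho$-neighborhood of a set $\mathcal K\subset\mathbb C^N$, and suppose that it differs there from the identity by at most $h$. Let $n\ge2$ and $6e(n-1)h\le\rho$. Then the time-one flow of $\sum_{i=1}^n(-1)^{i-1}\Delta^if^0/i$, formed from the iterates $f^j$, exists on $\mathcal K$ and differs there from $f$ by at most $3he^{-n}$.
\end{thm}

Near $t=0$ this theorem does not apply. Nor does the proof of \eqref{eq:onesided} suffice, because the weights in \eqref{eq:ode} grow exponentially with $n$. We therefore treat an initial interval $[t_1,2\delta]$ separately. Let $0<\gamma\le\delta\le1/3$ and $n=\lfloor\gamma/\tau\rfloor$, and take $\tau$ so small that $n\ge2$, $t_1\le\delta$ and $1/\tau\le2^n$. In the next two lemmas, the constants do not depend on $\delta$, $\gamma$ or $n$.

\subsection{Consistency near the pole}

\begin{lem}\label{lem:exp-cons}
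For complex $t,\zeta$ with $|t|+n|\zeta|\le c$, the polynomial \eqref{eq:U} satisfies
\begin{equation}\label{eq:Ubound}
\nm{U(t,\zeta)-X_0}\le C(|t|+n|\zeta|).
\end{equation}
If $\delta$ is small, then for $t,t_k\in[t_1,2\delta]$ and $j\le n$, each of
\[
\nm{X_k-U(t_k)},\qquad \nm{\Phi^j(U(t),t,\tau)-U(t+j\tau)},\qquad \nm{\N_r(U(t),t,\tau)-U'(t)}
\]
is at most $(C\delta)^n$.
\end{lem}
\begin{proof}
Choose $\rho>0$ such that $\Psi(X,t,\zeta,\varepsilon)$ is holomorphic and bounded for $\nm{X-X_0},|t|,|\zeta|\le\rho$, uniformly in $\varepsilon\in[0,1/\alpha]$. Recall that $\Pi X_0=0$. By \eqref{eq:split}, a step of complex size $\zeta$ in this region increases the distance to $X_0$ by at most $C|\zeta|$. So $X_k$ is a bounded holomorphic function of the step size on $|\zeta|\le c/k$. Cauchy's estimate and Lemma \ref{lem:poly}(iii) give $\nm{p_j(k+\alpha)}\le(Ck)^j$ for $j,k\ge1$.

Interpolate $p_j$ at $k=1,\dots,j+1$ in Newton's form, and use $\sum_{i\le j}|\binom zi|\le(|z|+j)^j/j!$ and $(j+1)^j\le e^jj!$. For complex $\nu$ and $j\ge1$ we get
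\[
\nm{p_j(\nu)}\le2^j\big(C(j+1)\big)^j\,\frac{(|\nu|+\alpha+1+j)^j}{j!}\le\big(C'(|\nu|+j)\big)^j.
\]
Summing a geometric series proves \eqref{eq:Ubound}.

Fix a real $\nu\ge\alpha$. By \eqref{eq:Ubound}, the residual $S$ at time $\nu\zeta$ and step size $\zeta$ is holomorphic and bounded on $|\zeta|\le c/(\nu+n)$. It has a zero of order at least $n+1$ at $\zeta=0$. The Schwarz lemma gives
\[
\nm S\le\big(C(t+n\tau)\big)^{n+1}\le(C\delta)^n,\qquad t_0\le t\le3\delta.
\]
We accumulate this bound with \eqref{eq:stab} over at most $1/\tau\le2^n$ steps. Together with Lemma \ref{lem:poly}(ii), this proves the first two estimates. The third follows from the second, since Newton's formula is exact for $U$ and the absolute values of the weights in \eqref{eq:ode} sum to at most $2^{n+1}/\tau\le2\cdot4^n$.
\end{proof}

\subsection{Stability at high order}

\begin{lem}\label{lem:exp-stab}
If $\delta$ is small, then for $t\in[t_1,2\delta]$,
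\[
\big\lVert\partial_X\N_r(U(t),t,\tau)+\tau^{-1}\Lambda_r(\nu)\Pi\big\rVert\le Cn.
\]
\end{lem}
\begin{proof}
For $j\le n$, the matrix $\partial_X\Phi^j(U(t),t,\tau)$ is a product of $j$ factors of norm at most $1+C\tau$. The factors contain first derivatives of $P,Q,R$, evaluated along the points $\Phi^i$. Replace each $\Phi^i$ by $U(t+i\tau)$, also in the argument $v^+$ of $Q$, and call the resulting product $W_j$. By Lemma \ref{lem:exp-cons}, this changes $\partial_X\N_r$ by at most $(C\delta)^n\le1$.

We have $W_0=I$, and the two block rows $W_j^x$ and $W_j^v$ of $W_j$ satisfy
\begin{align}
(\nu+j)\Delta W^v_j+\alpha W^v_j&=\tau\big[(\nu+j-\alpha)A_1(j\tau)+(\nu+j)A_2(j\tau)\big]W_j,\label{eq:Wv}\\
\Delta W^x_j&=\tau\big[A_3(j\tau)W_j+A_4(j\tau)W^v_{j+1}\big].\label{eq:Wx}
\end{align}
Here $A_1(z),\dots,A_4(z)$ are $\partial_XP$, $\partial_XR$, $\partial_XQ$ and $\partial_{v^+}Q$ along $U$ at time $t+z$. By \eqref{eq:Ubound}, they are holomorphic and bounded on a fixed disk $|z|\le c$.

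For a sequence $y=(y_j)$ put $|y|_i=\max_{0\le l\le i}\nm{\Delta^ly_0}$. The discrete Leibniz rule gives
\begin{equation}\label{eq:leibniz}
\Delta^i(jy_j)\big|_{j=0}=i\,(\Delta^iy_0+\Delta^{i-1}y_0),
\end{equation}
where the right-hand side is zero for $i=0$. So for $i\le n$, multiplication by $j\tau$ has norm at most $2i\tau\le2\delta$ with respect to $|\cdot|_i$. Expanding $A_l$ in its Taylor series, we see that multiplication by $A_l(j\tau)$ has norm at most $C$ when $\delta$ is small.

Let $i<n$, and apply $\Delta^i$ to \eqref{eq:Wv} at $j=0$. By \eqref{eq:leibniz},
\[
\nm{(\nu+i)\Delta^{i+1}W^v_0+(\alpha+i)\Delta^iW^v_0}\le C\tau(\nu+i)|W|_i.
\]
As $\nu\ge\alpha$, this implies $|W^v|_{i+1}\le C|W|_i$. Then \eqref{eq:Wx} gives $\nm{\Delta^{i+1}W_0^x}\le C\tau|W|_i$. Together,
\[
\Big\lVert\Delta^{i+1}W_0+\frac{\alpha+i}{\nu+i}\,\Pi\Delta^iW_0\Big\rVert\le C\tau|W|_i.
\]
The fraction is at most one. Hence $|W|_{i+1}\le(1+C\tau)|W|_i$, and so $|W|_n\le C$. A second induction now gives
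\[
\Big\lVert\Delta^iW_0-(-1)^i\frac{(\alpha)_i}{(\nu)_i}\Pi\Big\rVert\le Ci\tau,\qquad1\le i\le n.
\]
Summing with the weights $(-1)^{i-1}/(i\tau)$ proves the lemma.
\end{proof}

\subsection{The exponential error bound}

\begin{thm}\label{thm:exp}
Let $\Phi$ be an analytic self-starting template, and let $T,B>0$. For every sufficiently small $\gamma>0$ there are $C,s_0>0$ with the following property. If $s\le s_0$ and $\nm{X_k}\le B$ whenever $t_k\le T$, then the solution of \eqref{eq:ode} with $r=\lfloor\gamma/\sqrt s\rfloor-1$ satisfies
\[
\nm{X(t_k)-X_k}\le Ce^{-\gamma/\sqrt s}\qquad\text{for all }k\ge1\text{ with }t_k\le T.
\]
\end{thm}
\begin{proof}
Consider first $t\in[t_1,2\delta]$, and take $\rho$ from the proof of Lemma \ref{lem:exp-cons}. For small $\delta$, the maps $\Phi^j$ with $j\le n$ are holomorphic and uniformly bounded on $\nm{X-X_0}\le\rho/2$, and $\nm{U(t)-X_0}\le\rho/8$. Cauchy's estimate gives $\nm{\partial_X^2\N_r}\le C4^n$ on $\nm{X-X_0}\le\rho/4$.

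Put $V(t)=X(t)-U(t)$, so that $\nm{V(t_1)}\le(C\delta)^n$. As long as $\nm V\le4^{-n}$, Taylor's formula and Lemmas \ref{lem:exp-cons} and \ref{lem:exp-stab} give
\[
\dual{V',V}\le Cn\nm V^2+C4^n\nm V^3+(C\delta)^n\nm V\le Cn\nm V^2+(C\delta)^n\nm V.
\]
By Gronwall's inequality $\nm V\le(C\delta)^n$, with $C$ still independent of $\delta$ and $\gamma$. Fix $\delta$ with $C\delta\le1/5$. Then $\nm V$ never reaches $4^{-n}$, and $\nm{X(t_k)-X_k}\le2\cdot5^{-n}$ for $t_1\le t_k\le2\delta$.

From now on constants may depend on $\delta$, $T$ and $B$. The map $(X,t)\mapsto(\Phi,t+\tau)$ is holomorphic and $C\tau$-close to the identity on a fixed complex neighborhood of $\{\nm X\le B+1\}\times[\delta,T]$. If $\gamma$ is small, Theorem \ref{thm:GV} gives $\nm{D_r}\le C\tau e^{-n}$ on this set. The error $E_k=X(t_k)-X_k$ obeys
\begin{equation}\label{eq:recursion}
E_{k+1}=\Phi(X(t_k),t_k,\tau)-\Phi(X_k,t_k,\tau)+D_r(X(t_k),t_k,\tau).
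\end{equation}
By \eqref{eq:stab}, $\nm{E_{k+1}}\le(1+C\tau)\nm{E_k}+C\tau e^{-n}$ while $t_k\ge\delta$ and $\nm{E_k}\le1$. It follows that $\nm{E_k}\le Ce^{-n}\le Ce^{-\gamma/\tau}$ up to time $T$.
\end{proof}

\section{NAG over an Infinite Horizon}\label{sec:global}

We now take $\Phi$ to be the template \eqref{eq:nag-template} of \eqref{eq:nag}.

\begin{assum}\label{as:A}
The function $F$ is smooth. The solution $\bar x$ of \eqref{eq:avd} exists on $[0,\infty)$, and $\bar X=(\bar x,\bar x')$ converges to $(x^*,0)$, where $\nabla F(x^*)=0$ and $\nabla^2F(x^*)\succeq\mu I$ with $\mu>0$.
\end{assum}

For convex $F$ and $\alpha>0$, the energy $F(\bar x)+\frac12\nm{\bar x'}^2$ tends to $\inf F$ \cite{ACPR}. So the assumption holds for every smooth strongly convex $F$ and every $x_0$. Convexity is not used below. We normalize $x^*=0$ and $F(0)=0$.

\subsection{Decay in continuous and discrete time}

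\begin{lem}\label{lem:limit}
Under Assumption \ref{as:A}, $\nm{\bar X(t)}=O(t^{-a})$ as $t\to\infty$ for every $a<\alpha/2$. Moreover, for each $T$, $\max_{t_k\le T}\nm{X_k-\bar X(t_k)}\to0$ as $s\to0$.
\end{lem}
\begin{proof}
Both arguments are standard. For large $t$, the Lyapunov function
\[
\mathcal E=F(\bar x)+\frac12\nm{\bar x'}^2+\frac{\alpha}{2t}\dual{\bar x,\bar x'}
\]
is comparable to $\nm{\bar X}^2$. Since $\dual{\bar x,\nabla F(\bar x)}=(2+o(1))F(\bar x)$,
\[
\mathcal E'=-\frac{\alpha}{2t}\big(\nm{\bar x'}^2+\dual{\bar x,\nabla F(\bar x)}\big)-\frac{\alpha(\alpha+1)}{2t^2}\dual{\bar x,\bar x'}=-\frac{\alpha+o(1)}{t}\,\mathcal E.
\]
This gives the decay.

The identity $\bar x'(t)=-t\int_0^1\sigma^\alpha\nabla F(\bar x(\sigma t))\dd\sigma$ shows that $\bar x$ is smooth up to $t=0$. Hence $\bar X(t_0)=X_0+O(\tau)$ and
\[
\Phi(\bar X(t),t,\tau)=\bar X(t+\tau)+O(\tau^2+\tau^2/t),\qquad t_0\le t\le T.
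\]
By \eqref{eq:stab}, the accumulated error is $O(\tau\log(1/\tau))$.
\end{proof}

\begin{lem}\label{lem:linear}
Let $M_k=\partial_X\Phi(0,t_k,\tau)$. Under Assumption \ref{as:A} there is $T_0\ge1$ such that, for small $s$ and $t_k\ge T_0$, there are norms $\nm\cdot_k$, uniformly equivalent to $\nm\cdot$, with
\[
\nm{M_kX}_{k+1}\le(t_k/t_{k+1})^{\alpha/2}\sqrt{1-\mu s}\;\nm X_k.
\]
\end{lem}
\begin{proof}
After diagonalizing $\nabla^2F(0)$, it is enough to treat one eigenvalue $\lambda\ge\mu$. Then
\[
M_k=\begin{bmatrix}1-s\lambda(1+\beta_k)&\tau\beta_k\\-\tau\lambda\beta_k&\beta_k\end{bmatrix},\qquad\det M_k=\beta_k(1-s\lambda).
\]
Consider the quadratic form
\[
q_k(X)=\frac{\det[M_kX,X]}{\tau\beta_k}=\lambda x^2+v^2+h_kxv,\qquad h_k=\frac{\alpha/t_k-\tau\lambda(1+\beta_k)}{\beta_k}.
\]
The first expression shows that $q_k(M_kX)=\beta_k(1-s\lambda)q_k(X)$. For large $T_0$ and small $\tau$ we have $|h_k|\le\sqrt\lambda$, so $q_k$ is uniformly positive definite. Also $|h_{k+1}-h_k|\le C(1/t_k-1/t_{k+1})$. Hence $e^{A/t_{k+1}}q_{k+1}\le e^{A/t_k}q_k$ for a large constant $A$. Set $\nm X_k^2=e^{A/t_k}q_k(X)$. The claim follows from $\beta_k=1-\alpha\tau/t_k\le(1+\tau/t_k)^{-\alpha}$.
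\end{proof}

\subsection{The global error bound}

\begin{thm}\label{thm:global}
Let $\alpha>2$ and let Assumption \ref{as:A} hold. For every $r\ge1$ there are $C,s_0>0$ such that, for $s\le s_0$, the solution of \eqref{eq:ode} exists on $[t_1,\infty)$ and
\begin{equation}\label{eq:global}
\nm{X(t_k)-X_k}\le C\eta\,(1+t_k)^{1-\alpha/2}\,(1-\mu s/4)^k\qquad\text{for all }k\ge1,
\end{equation}
with $\eta=s^{(r+1)/2}$. If $F$ is analytic and $\gamma>0$ is small enough, the same holds with $r=\lfloor\gamma/\sqrt s\rfloor-1$ and $\eta=e^{-\gamma/\sqrt s}$.
\end{thm}
\begin{proof}
\emph{Step 1: the defect.} We claim that
\begin{equation}\label{eq:tail-defect}
\nm{D_r(X,t,\tau)}\le C\eta\tau\nm X,\qquad\nm X\le1,\quad t\ge1.
\end{equation}
Every $\Phi^j$ fixes the origin, so $D_r(0,t,\tau)=0$. For fixed $r$, the defect is a smooth function of $(X,1/t,\tau)$ up to $1/t=0$. It vanishes to order $n+1$ at $\tau=0$ by Lemma \ref{lem:cons}, and Taylor's formula gives \eqref{eq:tail-defect}.

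In the analytic case, let $\mathcal K$ be the product of a small complex neighborhood of the unit ball with $[1,\infty)$. Theorem \ref{thm:GV} gives $\nm{D_r}\le C\tau e^{-n}$ on $\mathcal K$ for small $\gamma$. Cauchy's estimate in $X$ then gives \eqref{eq:tail-defect}.

\emph{Step 2: choice of a time $T$.} We have $\Phi(X,t_k,\tau)=M_kX+\tau g_k(X)$, where $g_k(0)=0$ and $\nm{g_k(X)-g_k(Y)}\le C(\nm X+\nm Y)\nm{X-Y}$ on the unit ball. Put $\theta_k=(t_k/t_{k+1})^{\alpha/2}(1-\mu s/4)$. For $t_k\ge T_0$ and small $s$ we have $\theta_k\ge1/2$, and Lemma \ref{lem:linear} gives
\begin{equation}\label{eq:contract}
\nm{\Phi(X,t_k,\tau)-\Phi(Y,t_k,\tau)}_{k+1}\le\Big[\theta_k\big(1+C_0\tau(\nm X_k+\nm Y_k)\big)-\frac{\mu s}{8}\Big]\nm{X-Y}_k
\end{equation}
on the unit ball. Given $T\ge T_0$, let $K$ be the first index with $t_K\ge T$, and set
\[
\omega_k=\prod_{i=K}^{k-1}\theta_i=(t_K/t_k)^{\alpha/2}(1-\mu s/4)^{k-K}.
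\]
Since $\alpha>2$, we have $\tau\sum_{k\ge K}\omega_k\le C_1T$. The constants $C_0$ and $C_1$ depend neither on $r$ nor on $T$.

Put $b=1/(8C_0C_1T)$. Lemma \ref{lem:limit} gives $T\nm{\bar X(T)}\to0$. So we can fix $T$, independently of $r$, such that $\nm{X_K}_K\le b/2$ for all small $s$, and such that $\nm X_k\le2b$ implies $\nm X\le1$. The same lemma bounds the iterates up to time $T+1$. By Theorem \ref{thm:main} or Theorem \ref{thm:exp}, $\nm{E_k}\le C\eta$ for $1\le k\le K$. In particular $\nm{X(t_K)}_K\le b$ for small $s$.

\emph{Step 3: the tail.} In both cases $\eta\tau=o(s)$. So \eqref{eq:tail-defect} gives $\nm{D_r(X,t_k,\tau)}_{k+1}\le(\mu s/8)\nm X_k$ for small $s$. By \eqref{eq:contract} with $Y=0$, each of the sequences $Z_k=X_k$ and $Z_k=X(t_k)$ satisfies
\[
\nm{Z_{k+1}}_{k+1}\le\theta_k(1+C_0\tau\nm{Z_k}_k)\nm{Z_k}_k
\]
while it lies in the unit ball. Induction gives
\[
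\nm{Z_k}_k\le b\,\omega_k\exp(2bC_0C_1T)\le2b\,\omega_k,\qquad k\ge K.
\]
Thus both sequences stay in the unit ball, and the solution is global. Now \eqref{eq:recursion}, \eqref{eq:tail-defect} and \eqref{eq:contract} yield
\[
\frac{\nm{E_{k+1}}_{k+1}}{\omega_{k+1}}\le(1+4bC_0\tau\omega_k)\frac{\nm{E_k}_k}{\omega_k}+C\eta\tau.
\]
The product of the factors $1+4bC_0\tau\omega_k$ is at most $e^{1/2}$. Hence $\nm{E_k}\le C\eta(1+t_k)\omega_k$ for $k\ge K$. Finally $Ks\to0$, so $(1-\mu s/4)^{-K}$ is bounded. This proves \eqref{eq:global} for all $k\ge1$.
\end{proof}

\begin{rem}
The two damping mechanisms of NAG have different roles here. The term $\alpha/t$ makes the nonlinear interactions summable. The factor $1-\mu s$ in Lemma \ref{lem:linear} comes from the Hessian-driven damping discussed in \cite{Shi,WL}, and it absorbs the defect at arbitrarily large times.
\end{rem}

\section{Examples}\label{sec:ex}

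\subsection{A counterexample for the power series ODE}

We take the linear objective $F(x)=x$. Only a bounded interval is visited up to time $T$, so $F$ can be changed outside it to a smooth convex function with a minimizer.

\begin{prop}\label{prop:fail}
Let $F(x)=x$ on $\R$ and $r\ge1$, and let $X(t)$ solve the power series ODE \eqref{eq:series} with $X(t_1)=X_1$.
\begin{enumerate}
\item[(i)] Consider NAG-C in the form \eqref{eq:nag-template}. Fix $T>0$ and let $t_k$ be the last grid point in $[0,T]$. For small $s$, the error $|x(t_k)-x_k|$ is at least $cs\log(1/s)$ if $r=1$, and at least $cs$ if $r\ge2$.
\item[(ii)] For AMD in the form \eqref{eq:amd} with $\varphi^*(z)=z^2/2$, we have $|x(t_2)-x_2|\ge cs$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) For $k\ge1$ the iterates are the values at $t_k$ of
\[
\hat v(t)=\tau-t/4,\qquad\hat x(t)=x_1+\tfrac52\tau^2-t(t+\tau)/8.
\]
In the variables $w=v-\hat v$ and $\xi=x-\hat x$, the template reads $w^+=(1-3\varepsilon)w$ and $\xi^+=\xi+\tau w^+$. It preserves $(t-\tau)(t-2\tau)(t-3\tau)w$ and $H:=\xi+(t-3\tau)w/2$. So for $t>3\tau$ it is the exact flow of
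\[
w'=-\frac{a(\varepsilon)}{t}w,\qquad\xi'=b(\varepsilon)w,\qquad a=\sum_{i=1}^3\frac1{1-i\varepsilon},\qquad b=\frac{(1-3\varepsilon)a-1}2.
\]
For $j\ge1$, the Taylor coefficients of $a$ and $b$ are $a_j=1+2^j+3^j$ and $b_j=-1-2^{j-2}$. Let $\bar a$ and $\bar b$ be the Taylor polynomials of degree $r$.

By the uniqueness in Theorem \ref{thm:WL}, we obtain \eqref{eq:series} by writing this field in the variables $(x,v,t)$ and dropping all powers of $\tau$ above $r$. Since $w=v+t/4-\tau$, the result is
\[
w'=-\frac{\bar a}{t}w-a_r\varepsilon^{r+1},\qquad\xi'=\bar bw+b_r\tau\varepsilon^r,\qquad w(4\tau)=\xi(4\tau)=0.
\]
As $\bar a\ge3$,
\[
0\le-w(t)\le a_rt^{-3}\int_{4\tau}^t\sigma^3(\tau/\sigma)^{r+1}\dd\sigma.
\]
Thus $w(t_k)$ is $O(\tau^2)$ for $r=1$ and $O(\tau^3)$ for $r\ge2$. Using $w\le0$, $b_r\le-1$ and $\varepsilon\le1/4$, we also find
\[
H'=\tfrac32a_r\varepsilon^{r+1}w+\tau\varepsilon^r\big[b_r-\tfrac12(1-3\varepsilon)a_r\big]\le-\tau^{r+1}t^{-r}.
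\]
So $-H(t_k)$ is at least $c\tau^2\log(1/\tau)$ for $r=1$ and at least $c\tau^2$ for $r\ge2$. The claim follows from $x(t_k)-x_k=H(t_k)+O(|w(t_k)|)$.

(ii) The variable $z$ is reproduced exactly by $z'=-t/2+5\tau/4$. The iterates of $v=x-z$ lie on $\hat v=t^2(\frac18-\frac{25}{24}\varepsilon+2\varepsilon^2)$, and $w=v-\hat v$ obeys $w^+=(1-2\varepsilon)w$. We repeat the argument of (i), now with $a_j=1+2^j$. The power series ODE becomes
\[
w'=-\frac{\bar a}{t}w+t\varepsilon^{r+1}\big[\big(\tfrac{25}{24}-2\varepsilon\big)a_r-2a_{r-1}\big],\qquad w(3\tau)=0.
\]
On $[3\tau,4\tau]$ we have $1/4\le\varepsilon\le1/3$. Since $a_r\le2a_{r-1}$, the bracket is at most $-\frac{11}{12}a_{r-1}$ there. Hence $x(t_2)-x_2=w(4\tau)\le-c\tau^2$.
\end{proof}

In both examples the iterates lie on quadratic polynomials that solve the recurrence for all $t$. The interpolating ODE with $r\ge1$ therefore has no error at all.

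\subsection{An example for the sharpness of the global bound}

\begin{prop}\label{prop:sharp}
Consider \eqref{eq:nag} with $F(x)=x^2/2$, $x_0=1$ and $\alpha>0$. Let $X(t)$ solve \eqref{eq:ode} with a fixed $r\ge0$. There is $c>0$ such that, for all large $T$ and with $t_k$ the last grid point in $[0,T]$,
\[
\liminf_{s\to0}\,s^{-(r+1)/2}\nm{X(t_k)-X_k}\ge cT^{1-\alpha/2}.
\]
In particular, for $\alpha<2$ we have $s^{-(r+1)/2}\sup_k\nm{X(t_k)-X_k}\to\infty$ as $s\to0$.
\end{prop}
\begin{proof}
Here $\bar X'=A(t)\bar X$ with $A(t)=J-(\alpha/t)\Pi$ and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. By Theorem \ref{thm:main}, the scaled errors $V_j=\tau^{-n}E_j$ are bounded on bounded time intervals. From \eqref{eq:recursion} and Lemmas \ref{lem:cons} and \ref{lem:limit},
\[
V_{j+1}=V_j+\tau\big[A(t_j)V_j+c_n\bar X^{(n+1)}(t_j)+o(1)\big],
\]
uniformly for $1\le t_j\le T$. So every sequence $s\to0$ has a subsequence along which the scaled errors converge on $[1,T]$ to a solution of $V'=AV+c_n\bar X^{(n+1)}$. Moreover, $\nm{V(1)}$ is bounded independently of $T$ and of the subsequence.

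The substitution $y=t^{\alpha/2}x$ turns \eqref{eq:avd} into $y''+(1+O(t^{-2}))y=0$. Hence there is a fundamental matrix $\Theta(t)=t^{-\alpha/2}(e^{tJ}+O(1/t))$ for $A$. Write $\bar X=\Theta u$ with $u\ne0$. Repeated differentiation gives $\bar X^{(n+1)}=(J^{n+1}+O(1/t))\bar X$, and therefore
\[
(\Theta^{-1}V)'=c_nJ^{n+1}u+O(1/t).
\]
Thus $\nm{\Theta^{-1}(T)V(T)}\ge cT$ for large $T$, which gives $\nm{V(T)}\ge cT^{1-\alpha/2}$.
\end{proof}

\section{Conclusion}\label{sec:con}

For methods with momentum $k/(k+\alpha)$, the power series ODE of Wang and Luo loses its order in the first few steps. The interpolating ODE has the same expansion away from the pole, and it keeps every order from the first iterate on. It is exponentially accurate for analytic data. For NAG with $\alpha>2$ and a nondegenerate limit point, these bounds hold for all iterations.

The results concern small step sizes, with constants that depend on the objective and the starting point. We have not settled the infinite-horizon bound at $\alpha=2$, or for HB and AMD. Momentum sequences outside Definition \ref{def:template}, such as the recursively defined one in \cite{Nes83}, are also not covered.

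\end{document}
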